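# Total variation edges in Poisson tomography: a Gaussian limit law for planar piecewise constant phantoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the noise in emission tomography images obtained by penalizing the Poisson likelihood with the total variation. The usual variance formulas rest on a Taylor expansion of the prior and do not apply. We prove that the estimator nevertheless becomes linear in the data along the edges, and we identify its law. The phantom is planar and piecewise constant, with disjoint smooth edges that meet every line in a set of zero length, and the background rate is positive. As the dose $n$ grows, the regularization weight is $n^{-\beta}$ and the point spread function has width $n^{-\gamma}$, with $2/5<\beta<1/2$ and $\beta/2<\gamma<1-3\beta/2$. We measure the displacement of an edge by integrating the image across it. To leading order in $L^1$, this displacement is the solution of a linear equation on the true edge. Rescaled around a typical point, it converges to the stationary Gaussian process with covariance $(1+|y|)e^{-|y|}$. Its standard deviation and correlation length are explicit. They depend on the phantom only through the contrast and the count rate on the tangent line.

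**Keywords** Emission tomography · Poisson noise · Total variation · Convex duality · Central limit theorem

## 1 Introduction

Emission tomography is often used to find the position and size of a lesion from a limited number of photons. A standard method adds a total variation (TV) penalty to the Poisson likelihood [1, 2]. Maxim, Feng, Banjak and Bretin [1] gave a convergent MAP-EM scheme for this problem, and a convergence rate was obtained in [3]. Their motivation is the identification of shapes at low dose. Once the minimizer is computed, one would like to know how far its edges lie from the true ones, and with what distribution.

For smooth penalties, Fessler [4] and Fessler and Rogers [5] approximated the mean, variance and resolution of the estimator by linearizing its optimality condition. They found that these quantities vary over the image with the count rates. Ahn and Leahy [6] proposed approximations for non-quadratic penalties. A Gaussian limit is known for filtered backprojection [7], which is linear. The total variation, however, cannot be linearized at a piecewise constant image.

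The mathematical theory of TV regularization has mostly produced stability statements and error bounds. For deterministic noise of small norm, one has rates in Bregman distance [8], convergence of level sets [9, 10], stability of the number of shapes under a non-degenerate source condition [11], and $L^1$ rates in the anisotropic case [12]. For random noise, there are risk bounds for denoising [13, 14] and for multiscale TV estimators in inverse problems [15]. The best possible exponent for recovering $C^2$ edges from Radon data in white noise was found in [16], using curvelets. We know of no limit distribution for the edges of a TV reconstruction in tomography.

We prove such a limit law for planar piecewise constant phantoms with smooth edges, in the range of parameters (3) below. The law holds at typical points of the edge, in a sense made precise in Theorem 3.

Several ingredients are borrowed. Dual certificates that control the variation away from the edges appear in [8, 12]. The use of a calibration to control the tilt of interfaces follows [17]. The exponential kernel of Section 4 is the equivalent kernel of a first-order smoothing spline [18]. The new step is to build, from the data, a primal and a dual candidate whose gap is much smaller than the energy of the fluctuations.

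### 1.1 The Poisson model

A line $\{x: x\cdot(\cos\varphi,\sin\varphi)=p\}$ is denoted $\ell=(\varphi,p)\in\mathbb L=[0,\pi)\times[-2,2]$, and $d\mu=d\varphi\,dp$. Let $R$ be the Radon transform. Let $\rho$ be a smooth radial probability density supported in the unit disc. The point spread function is $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$, and the projector is
$$Tu=R(\rho_\delta*u)=\int k_x\,u(x)\,dx,\qquad k_x=R\big(\rho_\delta(\cdot-x)\big).$$
Its adjoint is $T^*w(x)=\int k_xw\,d\mu$.

The kernel $k_x(\ell)$ vanishes when $\operatorname{dist}(x,\ell)>\delta$. Put $\bar k_x=\delta^{-1}\mathbf 1\{\operatorname{dist}(x,\ell)\le2\delta\}$. For $x,x'\in[-1,1]^2$ and small $\delta$,
$$k_x+\delta|\nabla_xk_x|\le C\bar k_x,\quad \int\bar k_x\bar k_{x'}\,d\mu\le\frac{C}{|x-x'|+\delta},\quad \int k_xk_{x'}\,d\mu=\big(\rho_\delta*\rho_\delta*|\cdot|^{-1}\big)(x-x').\tag{1}$$
The second bound measures the lines passing near both points. The identity follows from $R^*Ru=u*|\cdot|^{-1}$ [19].

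Given an activity $\lambda$, a dose $n$ and a known background rate $b>0$, the list-mode data form a Poisson process $Y$ on $\mathbb L$ with intensity $nm\,d\mu$, where $m=T\lambda+b$. We write
$$Z(y)=\frac1n\int y\,dY-\int y\,m\,d\mu .$$

### 1.2 The regularized problem

An image is *admissible* if it is a nonnegative function in $BV(\mathbb R^2)$ that vanishes outside the unit disc. The continuous counterpart of the energy of [1] is
$$F(u)=\mathcal L(u)+\alpha\,TV(u),\qquad \mathcal L(u)=\int Tu\,d\mu-\frac1n\int\log(Tu+b)\,dY,$$
where $TV(u)=|Du|(\mathbb R^2)$ is the isotropic total variation. We write $Du=-N_u|Du|$ with $|N_u|=1$.

A *near-minimizer* is an admissible $u$ with $F(u)\le\inf F+\alpha^2$. The results hold for all near-minimizers, so they require neither uniqueness nor exact optimization. We assume throughout that
$$\alpha=n^{-\beta},\quad\delta=n^{-\gamma},\qquad \frac25<\beta<\frac12,\quad\frac\beta2<\gamma<1-\frac{3\beta}2,\tag{3}$$
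and we set
$$\varepsilon=n^{-1/2},\qquad a=\varepsilon\alpha^{-1/4},\qquad\Lambda=\log(\sqrt\alpha/\delta)=(\gamma-\beta/2)\log n .$$

### 1.3 The phantom and the displacement of its edges

The phantom $\lambda\ge0$ is fixed. Its edge set $\Gamma$ is a finite union of disjoint smooth Jordan curves in the open unit disc. The function $\lambda$ is constant on each component of $\mathbb R^2\setminus\Gamma$ and vanishes on the unbounded one. Its jump $J>0$ is constant on each curve.

We assume that every line meets $\Gamma$ in a set of zero length, as is the case for analytic curves. Then $R\lambda$ is continuous, by dominated convergence, and $T\lambda\to R\lambda$ uniformly.

Let $x(\sigma)$ be an arclength parametrization of $\Gamma$, with unit tangent $\tau$ and unit normal $\nu$ pointing to the lower value of $\lambda$. For a small fixed $r$, the map $x(\sigma,t)=x(\sigma)+t\nu(\sigma)$ gives coordinates on a tube $|t|<2r$ inside the disc. The area element is $j\,d\sigma\,dt$, where $j=1+\kappa t\in[1/2,2]$ and $\kappa$ is the curvature. In the tube,
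$$\operatorname{div}(y\tau)=j^{-1}\partial_\sigma y,\qquad \operatorname{div}(y\nu)=j^{-1}\partial_t(jy).\tag{4}$$
Scalar products on the plane and on $\Gamma$ are denoted $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\Gamma$.

Fix a smooth even function $0\le\chi_0\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put $\chi(t)=\chi_0(t/\sqrt\alpha)$.

**Definition 1** The *edge displacement* of an admissible image $u$ is
$$g_u(\sigma)=\frac1J\int\chi(t)\,(u-\lambda)(\sigma,t)\,dt .$$

This function has bounded variation, and we take its right-continuous version. Let $\lambda_y$ denote the phantom with its edges moved to $t=y(\sigma)$. If $|y|\le\sqrt\alpha/2$, the displacement of $\lambda_y$ is exactly $y$. For a blurred edge, $g_u$ locates the sharp edge that carries the same activity.

### 1.4 Outline of the paper

Section 2 states the two theorems. Section 3 proves by duality that $g_u$ is asymptotically linear in the data. Section 4 derives its law. Sections 5 and 6 discuss the results, and the lemmas are proved in the appendices.

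## 2 Law of the reconstructed edges

### 2.1 A linear equation on the edge

For $\psi\in L^2(\Gamma)$, let $T_\Gamma\psi=\int_\Gamma k_{x(\sigma)}\psi(\sigma)\,d\sigma$. Define
$$K=T_\Gamma^*\,m^{-1}\,T_\Gamma,\qquad A=K-\frac\alpha J\,\partial_\sigma^2 .$$
The operator $A$ is self-adjoint with domain $H^2(\Gamma)$. The following lemma is proved in Appendix A.

**Lemma 1** *For large $n$, $0\le K\le C\Lambda$ and $A\ge\Lambda/C$. Define $G_\sigma$ and $\dot G_\sigma$ by $(A^{-1}\psi)(\sigma)=\langle G_\sigma,\psi\rangle_\Gamma$ and $(A^{-1}\psi)'(\sigma)=\langle\dot G_\sigma,\psi\rangle_\Gamma$. Then*
$$\|G_\sigma\|_2\le C\alpha^{-1/4}\Lambda^{-3/4},\qquad\|\dot G_\sigma\|_2\le C\alpha^{-3/4}\Lambda^{-1/4}.$$

Let $\xi(x)=Z(k_x/m)$ be the backprojected noise. The *linear displacement* is the function $g$ defined by
$$M=Jg,\qquad AM=\xi|_\Gamma .\tag{5}$$
Up to logarithms, $g$ has size $a$ and $g'$ has size $a/\sqrt\alpha$.

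### 2.2 Main results

**Theorem 2** *Under the assumptions of Section 1, there is $c=c(\beta,\gamma)>0$ such that, for large $n$ and with probability at least $1-1/n$, every near-minimizer $u$ has the following properties.*

*(i) $\|g_u-g\|_{L^1(\Gamma)}+\sqrt\alpha\,|(g_u-g)'|(\Gamma)\le a\,n^{-c}$.*

*(ii) $\displaystyle\int_{|t|\le\sqrt\alpha}|\rho_\delta*(u-\lambda_g)|\,dx\le a\,n^{-c}$.*

*(iii) The mass of $|Du|$ outside $\{|t|\le\sqrt\alpha/2\}$ is at most $n^{-c}$, and*
$$\int_{|t|\le\sqrt\alpha/2}|N_u-\nu+g'\tau|^2\,|Du|\le n^{-c}\,a^2/\alpha .$$

By (ii), near the edges and at the resolution of the scanner, the reconstruction is the phantom with its edges moved by $g$. By (iii), its level lines share the random slope $g'$ in mean square.

Let $\ell_\sigma$ be the tangent line to $\Gamma$ at $x(\sigma)$, and put
$$m_\sigma=b+R\lambda(\ell_\sigma),\qquad L_\sigma=\Big(\frac{\alpha\,m_\sigma}{2J\Lambda}\Big)^{1/2},\qquad s_\sigma=\frac1{\sqrt n}\Big(\frac{m_\sigma}{32\,J^3\alpha\Lambda}\Big)^{1/4}.\tag{6}$$
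Let $X$ be the centred stationary Gaussian process with $\mathbb E\,X(0)X(y)=(1+|y|)e^{-|y|}$.

**Theorem 3** *Under the assumptions of Section 1, let $\hat u$ be any measurable choice of near-minimizer. Fix an arc $I\subset\Gamma$ and $y_0>0$, and put*
$$\hat X_\sigma(y)=g_{\hat u}(\sigma+L_\sigma y)/s_\sigma,\qquad|y|\le y_0 .$$
*Let $H$ be a bounded functional on càdlàg functions on $[-y_0,y_0]$, Lipschitz for the uniform norm and measurable with respect to the evaluations. Then, in probability,*
$$\frac1{|I|}\int_IH(\hat X_\sigma)\,d\sigma\longrightarrow\mathbb E\,H(X).\tag{7}$$
*Moreover, for each $v>0$ and in probability,*
$$\frac{|\{\sigma\in I:|g_{\hat u}(\sigma)|\le v\,s_\sigma\}|}{|I|}\longrightarrow\mathbb P(|X(0)|\le v),\qquad\frac1{|I|}\int_I\frac{|g_{\hat u}|}{s_\sigma}\,d\sigma\longrightarrow\sqrt{2/\pi}.\tag{8}$$

**Remark 1** These statements concern a single reconstruction. For example, the displacement is at most $1.96\,s_\sigma$ on a fraction of each arc that tends to about 95%.

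## 3 A dual approach to the linearization

In this section and in Appendices B to E, $U\lesssim W$ and $U=O(W)$ mean $|U|\le C(\log n)^CW$. The constant depends only on $\lambda,b,\rho,\chi_0,\beta,\gamma$, and $n$ is large.

### 3.1 Scales and calibration

Let $16\eta=\min(5\beta/4-1/2,\ \gamma-\beta/2,\ 1-3\beta/2-\gamma)$, which is positive by (3). Then
$$\frac\alpha a,\ \ \frac\delta{\sqrt\alpha},\ \ \frac{a^2}{\alpha\delta},\ \ \frac\varepsilon\alpha\ \le n^{-16\eta},\qquad\frac a\delta\le n^{-32\eta}.\tag{9}$$
The first three bounds restate the definition of $\eta$, and the other two follow by multiplying them. Set
$$\theta=an^{-\eta},\qquad\delta_1=\delta n^{\eta/2},\qquad\omega=\alpha/\theta .$$
Thus $\varepsilon\ll\alpha\ll\theta\ll a\ll\delta\ll\delta_1\ll\sqrt\alpha\ll\omega\le n^{-15\eta}$. We will determine $\inf F$ up to $O(\theta^2)$. Note that $a^3/\delta\le\theta^2$.

Fix a smooth even convex function $h_0$ with $h_0(t)=t^2/2$ on $[-1,1]$ and $h_0'=2$ on $[3,\infty)$. Put $h(t)=\delta_1h_0(t/\delta_1)$ and $\varpi=\min(|t|/\delta_1,1)$. Define
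$$z=\chi_0\Big(\frac t{2\omega}\Big)\Big(1-\frac{h(t)}{8\omega}\Big)\nu,\qquad P=\operatorname{div}z,$$
extended by zero. On $\Gamma$ we have $z=\nu$ and $P=\kappa$.

In each bounded component of $\mathbb R^2\setminus\Gamma$, choose a smooth probability density $\pi_k$ supported at distance more than $r$ from $\Gamma$. For an admissible $u$, write $f=u-\lambda$ and
$$D=\int(1-z\cdot N_u)|Du|=\frac12\int\big(|N_u-z|^2+1-|z|^2\big)|Du|,$$
$$B=\int(1-|z|^2)|Du|+\sum_k|\langle\rho_\delta*\pi_k,f\rangle| .$$
Integration by parts gives
$$TV(u)-TV(\lambda)=D+\langle P,f\rangle.\tag{10}$$
The next lemma, proved in Appendix B, lists what $B$ and $D$ control. We write $\chi_1=\chi_0(t/\omega)$.

**Lemma 4** *For every admissible $u$:*

*(i) $TV((1-\chi_1)f)\lesssim B$, $\ \int_{|t|\le3\omega}\varpi|f|\,dx\lesssim\omega B$, and $\ \int_{|t|\le\omega}\varpi^2|Du|\lesssim\omega B/\delta$.*

*(ii) $TV(u)\lesssim1+B+D$, and $\|f\|_1\lesssim s(1+D)+(1+\omega\delta_1/s)B$ for $0<s\le\delta_1$.*

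*(iii) For $y\in C^1(\Gamma)$,*
$$\int y\chi^2|Du|=\int_\Gamma yJ\,d\sigma+O\Big(\|y\|_\infty\big(D+\|f\|_1+\omega B/\sqrt\alpha\big)\Big).$$

### 3.2 Dual variables and noise

Let $(\psi_i)$ be a smooth partition of unity on $\Gamma$ at scale $\sqrt\alpha$. It has at most $C/\sqrt\alpha$ elements. With all choices of signs allowed, define
$$\mathcal Q_1=\Big\{\chi(t)\sum_i\pm\psi_i(\sigma)\Big\},\qquad\mathcal Q=\Big\{-\omega P+\omega\sum_k\pm\pi_k+q_1:\ q_1\in\mathcal Q_1\Big\}.$$
The three lemmas below are proved in Appendices C, D and E.

**Lemma 5** *For each $q\in\mathcal Q$ there is $w_q$ such that $T^*w_q=\rho_\delta*q$ on the unit disc, $\|w_q\|_2\lesssim1$ and $\|w_q\|_\infty\lesssim1/\delta$. Moreover,*
$$\alpha|P-\rho_\delta*P|\lesssim\theta\big(\delta+n^{-\eta}\varpi\mathbf 1_{|t|\le3\omega}\big).\tag{11}$$

The main dual variable and the corresponding residual depend on the data:
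$$w_0=T_\Gamma M/m,\qquad V=\xi-T^*w_0 .$$
Equation (5) says exactly that
$$V|_\Gamma=-\alpha g''.\tag{12}$$
Put $d=\sqrt{\omega\delta}$ and $\bar k_\Gamma=\int_\Gamma\bar k_{x(\sigma)}\,d\sigma$. By (1), $\|\bar k_\Gamma\|_2\lesssim1$ and $\|\bar k_\Gamma\|_\infty\lesssim1/\delta$.

**Lemma 6** *With probability at least $1-1/n$, all the following bounds hold.*

*(a) $\|g\|_\infty\lesssim a$ and $\|g'\|_\infty\lesssim a/\sqrt\alpha$.*

*(b) The integral of $V$ over any horizontal segment of $[-1,1]^2$ is $O(\varepsilon)$. For any arc $I$ of length at most $d$, the function $S_I(t)=\int_I(jV)(\sigma,t)\,d\sigma$ satisfies $|S_I|+\delta|S_I'|\lesssim\varepsilon\sqrt d$ on $[-r,r]$.*

*(c) For all $x$ in the unit disc and all $q\in\mathcal Q$, $\ Z(w_0k_x/m)=O(\varepsilon a/\delta)$ and $Z(w_qk_x/m)=O(a/\delta)$.*

*(d) $\frac1n\int\bar k_\Gamma^2\,dY\lesssim1$, and $\frac1n\int w_q^2\,dY\lesssim1$ for all $q\in\mathcal Q$.*

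The next lemma is the reason why the problem becomes linear. Up to a small error, the residual acts on an image only through its edge displacement.

**Lemma 7** *On the event of Lemma 6, every admissible $u$ satisfies*
$$\langle V,f\rangle=\langle V,Jg_u\rangle_\Gamma+O\big(n^{-2\eta}\alpha(B+D)\big).$$

### 3.3 Proof of Theorem 2

We work on the event of Lemma 6 and put
$$F_0=F(\lambda)-\frac12\langle KM,M\rangle_\Gamma-\frac\alpha2\int_\Gamma Jg'^2\,d\sigma+\alpha\langle\kappa,M\rangle_\Gamma .$$
For an admissible $u$ and $y=Tf/m>-1$,
$$\mathcal L(u)-\mathcal L(\lambda)=-\langle\xi,f\rangle+\frac1n\int\big(y-\log(1+y)\big)\,dY.\tag{13}$$
Since $Z(w_0^2)=\int_\Gamma M(\sigma)Z(w_0k_{x(\sigma)}/m)\,d\sigma$, Lemma 6(a) and (c) give
$$\frac1n\int w_0^2\,dY=\langle KM,M\rangle_\Gamma+O(\theta^2).\tag{14}$$
Finally, (4) and $\tau\cdot D\lambda=0$ give, for $\phi\in C^1(\Gamma)$,
$$\langle\phi',Jg_u\rangle_\Gamma=\int f\operatorname{div}(\phi\chi\tau)\,dx=\int\phi\chi\,(\tau\cdot N_u)\,|Du|.\tag{15}$$

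*Step 1: the primal candidate.* Take $u=\lambda_g$, which is admissible and has $g_u=g$. Here
$$Tf=\int_\Gamma J\int_0^{g(\sigma)}j\,k_{x(\sigma,t)}\,dt\,d\sigma .$$
By (1), $|y|+|w_0|\lesssim a\bar k_\Gamma\lesssim a/\delta$ and $|y-w_0|\lesssim(a^2/\delta)\bar k_\Gamma$. With Lemma 6(d) and (14), this gives
$$\frac1n\int\big(y-\log(1+y)\big)dY=\tfrac12\langle KM,M\rangle_\Gamma+O(\theta^2),\qquad\langle T^*w_0,f\rangle=\langle KM,M\rangle_\Gamma+O(\theta^2).$$
For this image, $B\lesssim a^2/(\delta\omega)\le a^2/\alpha$ and $D\lesssim a^2/\alpha$. Lemma 7 and (12) therefore give $\langle V,f\rangle=\alpha\int Jg'^2\,d\sigma+O(\theta^2)$.

The length element of the moved edge is $(j^2+g'^2)^{1/2}\le j+g'^2/(2j)$, with $j=1+\kappa g$. Hence
$$\alpha\big(TV(\lambda_g)-TV(\lambda)\big)\le\alpha\langle\kappa,M\rangle_\Gamma+\frac\alpha2\int_\Gamma Jg'^2\,d\sigma+O(a^3).$$
We insert these estimates in (13), with $\xi=V+T^*w_0$, and obtain
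$$\inf F\le F(\lambda_g)\le F_0+O(\theta^2).\tag{16}$$

*Step 2: the dual bound.* Let now $u$ be any admissible image. Take $q\in\mathcal Q$ and $w=w_0+\theta w_q$, so that $\|w\|_\infty\lesssim a/\delta$. The Fenchel–Young inequality gives
$$y-\log(1+y)\ge wy+w+\log(1-w)\ge wy-\tfrac12w^2\big(1+C\|w\|_\infty\big).$$
By Lemma 5, Lemma 6(c) and (d), and (14),
$$\frac1n\int wy\,dY=\langle T^*w_0,f\rangle+\theta\langle\rho_\delta*q,f\rangle+O\big(\theta a\|f\|_1/\delta\big),$$
$$\frac1n\int w^2\,dY=\langle KM,M\rangle_\Gamma+2\theta\langle\rho_\delta*q,M\rangle_\Gamma+O(\theta^2)\lesssim a^2 .$$
Write $\Theta(q)=\langle\rho_\delta*q,f\rangle-\langle\rho_\delta*q,M\rangle_\Gamma$. Then (13) yields
$$\mathcal L(u)-\mathcal L(\lambda)\ge-\langle V,f\rangle-\tfrac12\langle KM,M\rangle_\Gamma+\theta\,\Theta(q)-O\big(\theta^2+\theta a\|f\|_1/\delta\big).\tag{17}$$

The term $\langle V,f\rangle$ is absorbed by tilting the calibration. Put $z_g=z-g'\chi\tau$. By (12) and (15),
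$$-\langle V,Jg_u\rangle_\Gamma=\alpha\int g'\chi\,(\tau\cdot N_u)|Du| .$$
So Lemma 7 and (10) give
$$-\langle V,f\rangle+\alpha\big(TV(u)-TV(\lambda)\big)=\alpha\langle P,f\rangle+\alpha\int(1-z_g\cdot N_u)|Du|+O\big(n^{-2\eta}\alpha(B+D)\big).\tag{18}$$
The integrand is
$$1-z_g\cdot N_u=\tfrac12|N_u-z_g|^2+\tfrac12(1-|z|^2)-\tfrac12g'^2\chi^2 .$$
For its last term, Lemma 4(iii) gives
$$\alpha\int g'^2\chi^2|Du|=\alpha\int_\Gamma Jg'^2\,d\sigma+O\Big(a^2\big(D+\|f\|_1+\omega B/\sqrt\alpha\big)\Big).$$

We now split $\Theta(q)$ along the three parts of $q$, recalling that $\theta\omega=\alpha$. By (11) and Lemma 4(i),
$$\theta\,\Theta(-\omega P)+\alpha\langle P,f\rangle=\alpha\langle\kappa,M\rangle_\Gamma+O\big(\theta\delta(a+\|f\|_1)+n^{-\eta}\alpha B\big).$$
For a suitable choice of signs, $\theta\,\Theta(\omega\sum\pm\pi_k)=\alpha\sum_k|\langle\rho_\delta*\pi_k,f\rangle|$. Put
$$E=B+\int|N_u-z_g|^2|Du| .$$
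We add (17) and (18) and simplify the errors by (9). For every $q_1\in\mathcal Q_1$,
$$F(u)\ge F_0+\tfrac12\alpha E+\theta\,\Theta(q_1)-O\big(\theta^2+n^{-\eta}\alpha B+n^{-2\eta}\alpha D+\theta a\|f\|_1/\delta\big).$$

Lemma 4(ii) with $s=an^{2\eta}$, together with (9), gives
$$\theta a\|f\|_1/\delta\lesssim\theta^2(1+D)+n^{-\eta}\alpha B .$$
Also,
$$D\le E+\|g'\|_\infty^2TV(u)\lesssim E+(a^2/\alpha)(1+B+D),$$
so that $D\lesssim E+a^2/\alpha$. Since $n^{-2\eta}a^2=\theta^2\le n^{-2\eta}\alpha$, the total error is $O(\theta^2+n^{-\eta}\alpha E)$. We have proved
$$F(u)\ge F_0+\tfrac14\alpha E+\theta\,\Theta(q_1)-O(\theta^2)\qquad\text{for all }q_1\in\mathcal Q_1.\tag{19}$$

*Step 3: conclusion.* Let $u$ be a near-minimizer. The family $\mathcal Q_1$ is symmetric and $\alpha\le\theta$, so (16) and (19) give
$$E\lesssim\theta^2/\alpha,\qquad\max_{q_1\in\mathcal Q_1}|\Theta(q_1)|\lesssim\theta.\tag{20}$$
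It follows that $\omega B\lesssim\theta$ and $D\lesssim a^2/\alpha$. By Lemma 4(ii), $TV(u)\lesssim1$ and $\|f\|_1\lesssim\delta_1$.

We take $c=\eta/3$. In $\{|t|\le\sqrt\alpha/2\}$ we have $\chi=1$ and $|z-\nu|^2\le1-|z|^2$. Outside this set, $1-|z|^2\ge\sqrt\alpha/(C\omega)$. Thus (20) proves (iii).

Let $\Delta=J(g_u-g)$. In (15), write $\tau\cdot N_u=\tau\cdot(N_u-z_g)-g'\chi$. We apply the Cauchy–Schwarz inequality to the first term and Lemma 4(iii) to the second. The supremum over $|\phi|\le1$ gives
$$|\Delta'|(\Gamma)\lesssim\sqrt E+\frac a{\sqrt\alpha}\Big(\frac{a^2}\alpha+\delta_1+\frac\theta{\sqrt\alpha}\Big)\lesssim\frac\theta{\sqrt\alpha}.\tag{21}$$

Let $U$ be supported in $\{|t|\le2\sqrt\alpha\}$, with $|U|\le1$ and $|\nabla U|\le C/s$ for some $s\in[\delta,\sqrt\alpha]$. Then $|jU-\chi\,U|_\Gamma|\le C\min(|t|/s,1)$. By Lemma 4(i),
$$\langle U,f\rangle=\langle U,Jg_u\rangle_\Gamma+O\big((1+\delta_1/s)\,\omega B\big).\tag{22}$$
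Take $U=\rho_\delta*q_1$ and $s=\sqrt\alpha$. On $\Gamma$, $U$ differs from $\sum\pm\psi_i$ by at most $C\delta/\sqrt\alpha$. So (20) and (22) give
$$\sum_i|\langle\psi_i,\Delta\rangle_\Gamma|\lesssim\theta+(\delta/\sqrt\alpha)\|\Delta\|_1 .$$
The Poincaré inequality on the support of each $\psi_i$ gives
$$\|\Delta\|_1\le C\sum_i|\langle\psi_i,\Delta\rangle_\Gamma|+C\sqrt\alpha\,|\Delta'|(\Gamma).$$
With (21) we obtain $\|\Delta\|_1\lesssim\theta$, which proves (i).

Finally take $U=\rho_\delta*U_0$ and $s=\delta$, where $|U_0|\le1$ and $U_0$ is supported in $\{|t|\le\sqrt\alpha\}$. Formula (22) applies to $u$ and to $\lambda_g$, and both images have $\omega B\lesssim\theta$. Therefore $\langle U,u-\lambda_g\rangle=O(\theta n^{\eta/2})$, which proves (ii). $\square$

## 4 The Gaussian limit

From now on, constants hide no logarithms. Fix $\sigma\in\Gamma$ and put $c_\sigma=2\Lambda/m_\sigma$, so that $L_\sigma^2=\alpha/(Jc_\sigma)$. For $\sigma_1$ on the same curve, let $e_{\sigma_1}$ be the Green function of $c_\sigma-\alpha J^{-1}\partial^2$ with pole $\sigma_1$. It vanishes on the other curves, and on this curve it is the periodization of
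$$\frac1{2c_\sigma L_\sigma}\exp\big(-|\cdot-\sigma_1|/L_\sigma\big).$$
The following lemma, proved in Appendix F, says that $K$ acts as a multiplication at the scale $L_\sigma$.

**Lemma 8** *Uniformly for $\sigma\in\Gamma$ and $|\sigma_1-\sigma|\le y_0L_\sigma$,*
$$\|(K-c_\sigma)e_{\sigma_1}\|_2=o(\Lambda)\,\|e_{\sigma_1}\|_2,\qquad\|G_{\sigma_1}-e_{\sigma_1}\|_2=o(1)\,\|e_{\sigma_1}\|_2 .$$

*Proof of Theorem 3* We first study $X_\sigma(y)=g(\sigma+L_\sigma y)/s_\sigma$. By (5), $M(\sigma_1)=Z(T_\Gamma G_{\sigma_1}/m)$ is a centred Poisson integral, and
$$\operatorname{Cov}\big(M(\sigma_1),M(\sigma_2)\big)=n^{-1}\langle KG_{\sigma_1},G_{\sigma_2}\rangle_\Gamma .$$
Take $\sigma_i=\sigma+L_\sigma y_i$ and $y=y_1-y_2$. By Lemmas 1 and 8, this covariance equals
$$\frac{c_\sigma}n\Big(\langle e_{\sigma_1},e_{\sigma_2}\rangle_\Gamma+o(\|e_{\sigma_1}\|_2^2)\Big)=\frac{(1+|y|)e^{-|y|}+o(1)}{4nc_\sigma L_\sigma},$$
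uniformly in $\sigma$. By (6), $1/(4nc_\sigma L_\sigma)=J^2s_\sigma^2$. For two fixed distinct base points $\sigma$ and $\tilde\sigma$, the functions $e$ are asymptotically orthogonal. The same computation then shows that the covariances between $X_\sigma$ and $X_{\tilde\sigma}$ tend to zero.

One detected event changes $M(\sigma_1)$ by at most $C\|G_{\sigma_1}\|_2/(n\delta)=o(s_\sigma)$. All cumulants of order at least three of the normalized variables therefore tend to zero. Lemma 1 also gives
$$\mathbb E\,g'(\sigma_1)^2\le C\Lambda n^{-1}\|\dot G_{\sigma_1}\|_2^2\le Cs_\sigma^2/L_\sigma^2 .$$
So $X_\sigma$ is bounded in mean square in $H^1(-y_0,y_0)$, and hence tight in $C[-y_0,y_0]$. Thus $(X_\sigma,X_{\tilde\sigma})$ converges in law to two independent copies of $X$.

By dominated convergence, the mean of $|I|^{-1}\int_IH(X_\sigma)\,d\sigma$ tends to $\mathbb EH(X)$ and its variance tends to zero. This is (7) for $g$.

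To pass to $\hat u$, let $\Delta=g_{\hat u}-g$ and $\bar L=y_0\max_\sigma L_\sigma$. On $[\sigma-\bar L,\sigma+\bar L]$, the supremum of $|\Delta|$ is at most its mean plus the variation of $\Delta$. Integrating in $\sigma$ gives
$$\int_\Gamma\|\hat X_\sigma-X_\sigma\|_\infty\,d\sigma\le\frac{\|\Delta\|_1+2\bar L\,|\Delta'|(\Gamma)}{\min_\sigma s_\sigma}\le C\Lambda^{1/4}n^{-c}$$
on the event of Theorem 2. This proves (7).

The first limit in (8) follows by bounding the indicator between Lipschitz functions. The second follows by truncation, using the last display and the uniform bound on $\mathbb E X_\sigma(0)^2$. $\square$

## 5 Discussions

Formula (6) is a counterpart for TV of the shift-variance found in [5] for quadratic priors. The correlation length along the edge is proportional to $(m_\sigma/J)^{1/2}$, and the standard deviation to $m_\sigma^{1/4}J^{-3/4}$. A faint edge is thus smoothed over a longer distance than a strong one. The rest of the object matters only through the activity met by the tangent line. The curvature does not enter, and the point spread function enters only through the logarithm $\Lambda$.

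The size of the displacement is $n^{-1/2+\beta/4}(\log n)^{-1/4}$. As $\beta$ decreases to $2/5$, the power of $n$ approaches $n^{-2/5}$, the rate of [16]. The restrictions on $\beta$ have a simple role in the proof. The condition $\beta>2/5$ makes the bias scale $\alpha$ smaller than $a$. The condition $\beta<1/2$ lets the penalty dominate the noise away from the edges. We make no claim at the endpoints.

The relative error in Theorem 2 is a power of $n$, whereas Lemma 8 keeps only the leading term in $\log n$. For numerical work, the exact covariance $n^{-1}A^{-1}KA^{-1}$ of $M$ should therefore be preferred to (6).

The results have several limits. Theorem 3 describes typical points of the edge, and gives neither the law at a prescribed point nor a simultaneous confidence band. The profile across the edge is not described below the scale $\delta$, and $\delta$ must shrink with the dose. Corners, crossing edges, three-dimensional data and pixel discretizations are not treated.

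## 6 Conclusions

For the planar phantoms of Section 1.3 and the parameters (3), the edge displacement of a TV-penalized Poisson reconstruction is asymptotically a linear function of the data. Around a typical point it converges to a Gaussian process with explicit variance and correlation length. The proof replaces the Taylor expansion of the prior by a duality argument, in which the noise on the edge is absorbed by tilting a calibration.

## Appendix A: Proof of Lemma 1

We have $b\le m\le C$. The bound on $K$ follows from (1) and the Schur test, because $\log(1/\delta)\le C\Lambda$.

For the lower bound, write $|x|^{-1}=2\pi^{-1/2}\int_0^\infty e^{-|x|^2/s^2}s^{-2}\,ds$. Each Gaussian is positive definite, and remains so after convolution with $\rho_\delta*\rho_\delta$. We may therefore discard the scales outside $[\delta,\sqrt\alpha]$ in (1). This gives
$$C\langle K\psi,\psi\rangle_\Gamma\ge\iint k^0\psi(\sigma)\psi(\sigma')=\iint k^0\psi(\sigma)^2-\frac12\iint k^0\big(\psi(\sigma)-\psi(\sigma')\big)^2,$$
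where
$$k^0(\sigma,\sigma')=\int_\delta^{\sqrt\alpha}\big(\rho_\delta*\rho_\delta*e^{-|\cdot|^2/s^2}\big)\big(x(\sigma)-x(\sigma')\big)\,\frac{ds}{s^2}.$$
For $s\ge\delta$, the convolved Gaussian is at least $e^{-9}$ on $\{|x|\le s\}$ and at most $Ce^{-|x|^2/(2s^2)}$ everywhere. Hence $\int k^0\,d\sigma'\ge\Lambda/C$.

On each curve, chords and arcs are comparable, and $\|\psi(\cdot+y)-\psi\|_2\le|y|\|\psi'\|_2$. Between different curves, $k^0=o(1)$. The last double integral is thus at most $C\alpha\|\psi'\|_2^2+o(1)\|\psi\|_2^2$. This proves $A\ge\Lambda/C$.

If $A\phi=\psi$, then $\|\phi\|_2\le C\|\psi\|_2/\Lambda$ and $\alpha\|\phi''\|_2\le C\|\psi\|_2$. The bounds on $G_\sigma$ and $\dot G_\sigma$ follow from the interpolation inequalities
$$\|\phi\|_\infty\le C\big(\|\phi\|_2+\|\phi\|_2^{3/4}\|\phi''\|_2^{1/4}\big),\qquad\|\phi'\|_\infty\le C\|\phi\|_2^{1/4}\|\phi''\|_2^{3/4}.\qquad\square$$

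## Appendix B: Proof of Lemma 4

(i) We have $1-|z|^2\ge h/(8\omega)$ for $|t|\le\omega$, and $1-|z|^2\ge1/C$ at distance at least $\omega/2$ from $\Gamma$. Off $\Gamma$, $Df=Du$. Hence $|Df|(\{\operatorname{dist}(\cdot,\Gamma)\ge\omega/2\})\le CB$.

We apply the Poincaré inequality on each component of $\{\operatorname{dist}(\cdot,\Gamma)>r/2\}$. On the bounded components we use the averages against $\rho_\delta*\pi_k$. On the unbounded one we use that $f$ vanishes outside the disc. The $L^1$ norm of $f$ on this set is then at most $CB$.

Let $\Phi(t)=\int_\Gamma|f(\sigma,t)|\,d\sigma$. Its variation on an interval is at most twice the mass of $|Df|$ in the corresponding strip. So for almost every $t_0\in(-r,r)$,
$$\Phi(t_0)\le CB+2\,|Du|\big(\{|t_0|\le|t|<\omega/2\}\big).$$
In particular $\Phi\le CB$ for $|t_0|\ge\omega/2$, and the first bound follows from the product rule. For the second, multiply by $\varpi(t_0)$, integrate, and use $\int_0^{|t|}\varpi\le h(t)$. The third follows from $\varpi^2\le2h/\delta_1$.

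(ii) The variation and the integral of $\Phi$ on $(-r,r)$ are at most $C\,TV(f)$, so $\Phi\le C\,TV(f)$. Splitting the plane at $|t|=s$ and $|t|=3\omega$ gives
$$\|f\|_1\lesssim s\,TV(f)+(\delta_1/s)\,\omega B+B.$$
The function $P$ is supported in $\{|t|\le2\omega\}$ and $|P|\le C(1+\varpi/\omega)$. So (10) gives $TV(u)\lesssim1+D+B+\|f\|_1$. Taking $s=\delta_1$ proves the bound on $TV(u)$, and the bound on $\|f\|_1$ follows.

(iii) On the support of $\chi$, $0\le1-\nu\cdot N_u\le2(1-z\cdot N_u)$. Up to $O(\|y\|_\infty D)$, the left side therefore equals
$$-\int y\chi^2\nu\cdot Du=\int_\Gamma yJ\,d\sigma+\int f\operatorname{div}(y\chi^2\nu)\,dx .$$
By (4), the divergence is at most $C\|y\|_\infty(1+\varpi/\sqrt\alpha)$ in absolute value. It is supported in $\{|t|\le\sqrt\alpha\}$, so (i) concludes the proof. $\square$

## Appendix C: Proof of Lemma 5

Each $q\in\mathcal Q$ is smooth and supported in the unit disc. Since $\int h''=4$, we have
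$$|q|\le C,\qquad TV(q)\le C,\qquad|\nabla q|\le C/\delta,\qquad|\nabla^2q|\le C/\delta^2 .$$
Let $w_q$ be the restriction to $\mathbb L$ of $(2\pi)^{-1}|\partial_p|Rq$. The filtered backprojection formula [19] gives $T^*w_q=\rho_\delta*q$ on the disc. By the Fourier slice theorem,
$$\|w_q\|_2^2\le C\|q\|_{\dot H^{1/2}}^2=C'\int\|q(\cdot+y)-q\|_2^2\,|y|^{-3}\,dy .$$
The squared norm in the integral is at most $C\min(|y|^2/\delta,|y|,1)$, so $\|w_q\|_2\lesssim1$.

Next, $|\partial_p|v(p)$ is a constant multiple of $\int_0^\infty(2v(p)-v(p+s)-v(p-s))s^{-2}\,ds$. For $v=Rq(\varphi,\cdot)$, the second difference is at most $C\min(s^2/\delta^2,1)$ in absolute value. Hence $\|w_q\|_\infty\le C/\delta$.

Since $\rho$ is even, $|P-\rho_\delta*P|(x)\le C\delta^2\sup_{|x'-x|\le\delta}|\nabla^2P(x')|$. For $|t|\le\delta_1$,
$$\omega P=-\frac t{8\delta_1}+\Big(\omega-\frac{t^2}{16\delta_1}\Big)\operatorname{div}\nu,$$
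so $\omega|\nabla^2P|\le C/\delta_1$ there. Everywhere, $\omega|\nabla^2P|\le C/\delta_1^2$. We use the first bound when $|t|\le\delta_1/2$. Otherwise $\varpi\ge1/2$ and we use the second. This gives (11). $\square$

## Appendix D: Proof of Lemma 6

Bernstein's inequality for Poisson integrals [20] implies that, for a bounded deterministic $y$ and $v>0$,
$$|Z(y)|\le C\big(\sqrt{v/n}\,\|y\|_2+(v/n)\|y\|_\infty\big)\quad\text{with probability at least }1-2e^{-v}.\tag{D1}$$
The quantities below depend on at most three real parameters. On the event $Y(\mathbb L)\le Cn$, they are Lipschitz in these parameters with constant at most $n^C$. A union bound over a grid of polynomial size, with $v=C\log n$, therefore makes the estimates uniform.

For $\psi\in L^2(\Gamma)$ we have $\|T_\Gamma\psi\|_2\lesssim\|\psi\|_2$ and $\|T_\Gamma\psi\|_\infty\lesssim\|\psi\|_2/\delta$. As $\varepsilon\le\delta$, (D1) gives
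$$Z(T_\Gamma\psi/m)=O(\varepsilon\|\psi\|_2).\tag{D2}$$

(a) Apply (D2) to $G_\sigma$ and $\dot G_\sigma$.

(b) Let $\vartheta$ be a compactly supported distribution and $y=T\vartheta$. By (5),
$$\langle V,\vartheta\rangle=Z(y/m)-Z(T_\Gamma\psi/m),\qquad\psi=A^{-1}T_\Gamma^*(y/m).$$
Here $\psi$ is deterministic and $\|\psi\|_2\lesssim\|y\|_2$. Hence $\langle V,\vartheta\rangle=O(\varepsilon\|y\|_2+\varepsilon^2\|y\|_\infty)$.

For the functionals $S_I(t)$ and $\delta S_I'(t)$, we have $|y|\le C\int_I\bar k_{x(\sigma,t)}\,d\sigma$. By (1), $\|y\|_2\lesssim\sqrt d$ and $\|y\|_\infty\lesssim d/\delta$. For a horizontal segment, the same bounds hold with $1$ in place of $d$.

(c) By (1) and (D1),
$$Z(k_xk_{x'}/m^2)=O\big(\varepsilon\delta^{-1}(|x-x'|+\delta)^{-1/2}\big).$$
Integrating against $M$ over $x'\in\Gamma$ gives the first bound.

The family $\mathcal Q$ has at most $2^{C/\sqrt\alpha}$ elements. For it we take $v=C'/\sqrt\alpha$ with $C'$ large, so that $v/n=C'a^2$. Lemma 5 and (D1) give $Z(w_qk_x/m)=O(a/\delta+a^2/\delta^2)=O(a/\delta)$.

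(d) The means are $O(1)$. With the same $v$, the deviations are $O(a/\delta)$. $\square$

## Appendix E: Proof of Lemma 7

By Lemma 6(b), $V$ is the horizontal derivative of a function that is $O(\varepsilon)$ on $[-1,1]^2$. With Lemma 4(i) and (9), this gives
$$\langle V,(1-\chi_1)f\rangle=O(\varepsilon B)=O(n^{-2\eta}\alpha B).$$
It remains to bound $\iint\tilde Vf\,d\sigma\,dt$, where
$$\tilde V(\sigma,t)=\chi_1(t)\,(jV)(\sigma,t)-\chi(t)V(\sigma,0).$$
Both cutoffs equal $1$ for $|t|\le\delta$. So for every arc $I$ of length at most $d$, Lemma 6(b) gives
$$\int_I\tilde V(\sigma,t)\,d\sigma=O\big(\varepsilon\sqrt d\,\min(|t|/\delta,1)\big)=O\big(n^{\eta/2}\varepsilon\sqrt d\,\varpi\big).$$

Divide $\Gamma$ into arcs of length between $d/2$ and $d$. On each arc write $\tilde V=\bar V+\partial_\sigma W$, where $\bar V(t)$ is the mean over the arc and $W$ vanishes at both endpoints. Then $W$ is Lipschitz in the tube, both functions vanish for $|t|\ge\omega$, and
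$$|\bar V|\lesssim n^{\eta/2}\varepsilon d^{-1/2}\varpi,\qquad|W|\lesssim n^{\eta/2}\varepsilon d^{1/2}\varpi .$$
By (4), $\iint f\,\partial_\sigma W\,d\sigma\,dt=\int W(\tau\cdot N_u)|Du|$. Moreover $|\tau\cdot N_u|\le|N_u-z|$. The Cauchy–Schwarz inequality and Lemma 4(i) now give
$$\iint\tilde Vf\,d\sigma\,dt\lesssim n^{\eta/2}\varepsilon\Big(d^{-1/2}\omega B+d^{1/2}(\omega BD/\delta)^{1/2}\Big)\lesssim n^{\eta/2}\varepsilon d^{-1/2}\omega\,(B+D),$$
because $d=\sqrt{\omega\delta}$. Finally, by (9),
$$\varepsilon d^{-1/2}\omega=\alpha\,(a/\theta)(\theta/\delta)^{1/4}\le\alpha n^{-7\eta}.\qquad\square$$

## Appendix F: Proof of Lemma 8

Write $e=e_{\sigma_1}$ and $L=L_\sigma$. Then $\|e\|_1\le C\sqrt L\|e\|_2$ and $L\|e'\|_2\le C\|e\|_2$. The kernel of $K$ is
$$K(\sigma',\sigma'')=\int k_{x(\sigma')}k_{x(\sigma'')}m^{-1}\,d\mu .$$
Split $K=K_1+K_2$, where $K_1$ keeps the pairs on the same curve at arc distance at most $L$.

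By (1), each column of $K_2$ has $L^2$ norm at most $C/\sqrt L$. So $\|K_2e\|_2\le C\|e\|_2$. Let $\Sigma(\sigma')=\int_{-L}^LK(\sigma',\sigma'+y)\,dy$. Then
$$\|K_1e-\Sigma e\|_2\le C\int_{-L}^L\frac{\|e(\cdot+y)-e\|_2}{|y|}\,dy\le C\|e\|_2 .$$

It remains to compute $\Sigma$. The range $|y|\le\delta\log n$ contributes at most $C\log\log n$.

Suppose $\delta\log n\le|y|\le L$. A line passing within $\delta$ of both $x(\sigma')$ and $x(\sigma'+y)$ makes an angle at most $C(L+1/\log n)$ with the tangent $\ell_{\sigma'}$. Since $R\lambda$ is uniformly continuous, $m=m_{\sigma'}+o(1)$ on all such lines. The identity in (1) then gives
$$K(\sigma',\sigma'+y)=\frac{1+o(1)}{m_{\sigma'}|y|}.$$
As $\log(L/(\delta\log n))\sim\Lambda$, we obtain $\Sigma(\sigma')=(1+o(1))\,2\Lambda/m_{\sigma'}$, uniformly in $\sigma'$.

The function $\sigma'\mapsto m_{\sigma'}$ is continuous, and $e^2/\|e\|_2^2$ concentrates at $\sigma$. This proves the first estimate. The second follows from $e-G_{\sigma_1}=A^{-1}(K-c_\sigma)e$ and Lemma 1. $\square$
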